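# Stochastic Nonlinear Model Predictive Control of Dissipative Systems: Optimal Reformulation Order and ETH-Tight Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prattis, Laurenti and Dabiri replace Stochastic Nonlinear Model Predictive Control (SNMPC) by a deterministic program over Gaussian mixture parameters. We determine how small such a reformulation can be, and how fast the open-loop problem can be solved globally to accuracy $\delta$. We consider dissipative Lipschitz dynamics in fixed dimension $n$, with a fixed box of policy parameters, fixed Gaussian mixture noise, quadratic costs and affine chance constraints. A continuous deterministic reformulation with $O(\log^{n/(n+1)}(1/\delta))$ state variables always exists. One explicit contractive system needs this many once the horizon is logarithmic in $1/\delta$. If the problem with risk levels tightened by $\delta$ is feasible, a safe control sequence within $\delta$ per stage of its optimum can be computed with $\exp(O(\log^{(2n+1)/(n+1)}(1/\delta)))$ operations per stage. Under the Exponential Time Hypothesis (ETH), this exponent is optimal for every $n$. In particular, ETH excludes a polynomial-time method even for scalar systems arbitrarily close to a stable linear one.

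## I. INTRODUCTION

A controller that must act safely under noise has to predict distributions of future states. Stochastic Model Predictive Control uses these predictions to minimize an expected cost subject to chance constraints [2]. For linear systems with Gaussian noise, a mean and a covariance describe the prediction exactly. For nonlinear systems, one generally has to choose a finite-dimensional approximation and optimize over its evolution.

Prattis, Laurenti and Dabiri [1], building on [3], use the weights and means of a Gaussian mixture for this purpose. For Lipschitz dynamics, quadratic costs and affine constraints, they bound the error of the resulting nonlinear program through a Wasserstein radius. Their bound on violation probabilities is proportional to the square root of that radius. At the quantization rate $m^{-1/n}$ for $m$ components, certifying accuracy $\delta$ therefore takes on the order of $\delta^{-2n}$ components. Their optimality guarantee concerns a global minimizer of this program, while their solver is local. How many variables does such a reformulation need, and can the guarantee be delivered in polynomial time?

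Existing techniques give partial answers. Sharper quantization estimates [4] improve the power of $\delta$. Analyticity of the Gaussian kernel gives representations with $O(\log^n(1/\delta))$ coefficients, as shown for uncontrolled systems on a cube in [5], [6]; see [7] for Gaussian mixtures. Exponential forgetting allows one to retain only the last $O(\log(1/\delta))$ actions [8], [9]. In our setting, the latter idea gives $O(\log(1/\delta))$ variables and running time $\exp(O(\log^2(1/\delta)))$ per stage. On the negative side, planning without observations is NP-complete for finite Markov decision processes [10], and [9] proves an ETH lower bound under partial observations. These reductions use state sets that grow with the instance. They do not cover a system of fixed dimension that is smoothed by fixed Gaussian noise at every step.

This paper improves both upper bounds and proves matching lower bounds. The improvement comes from using smoothing and forgetting together. After $r$ steps, the singular values of the transfer operator beyond the first $r$ are at most $\exp(-\Omega(r^{1+1/n}))$. The prediction is thus determined, to that accuracy, by $r$ recent inputs and $r$ further numbers. Write

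$$\zeta:=\frac{n}{n+1}.$$

For fixed dimensions and noise, and for the dissipative quadratic-affine problems of Assumption 1, our contributions are:

- a continuous reformulation with $O(\log^{\zeta}(1/\delta))$ variables for every horizon, and an unconditional matching lower bound for horizons of at least logarithmic length (Theorems 2 and 3),
- an algorithm with $\exp(O(\log^{1+\zeta}(1/\delta)))$ operations per stage that is safe and near-optimal relative to the $\delta$-tightened problem (Theorem 1),
- a matching lower bound on running time under ETH, on instances that satisfy the hypotheses of [1, Theorem 1] (Theorem 4).

## II. PRELIMINARIES

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and identify an absolutely continuous measure with its density. The singular values of a compact operator $T$ are $s_1(T)\ge s_2(T)\ge\cdots$. We use the following known results.

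**(F1) Harris contraction** [11, Theorem 1.3]. Let $V\ge0$, and let a Markov kernel $T$ satisfy $\int V(y)\,T(x,dy)\le V(x)/2+a$. Suppose that, for some $R>4a$, all $T(x,\cdot)$ with $V(x)\le R$ dominate a common measure of mass $a'>0$. Then there are $\varsigma>0$ and $\gamma<1$, depending only on $a,a',R$, such that $T$ contracts the distance $\int(1+\varsigma V)\,d|P-Q|$ between probability measures by the factor $\gamma$.

**(F2) Horn's inequality** [12]. For compact operators on a Hilbert space, $\prod_{j\le r}s_j(ST)\le\prod_{j\le r}s_j(S)s_j(T)$.

**(F3) Dimension theory** [13, Chapters V and VI]. If a compact metric space $Y$ maps continuously to $\mathbb R^a$ with fibers of covering dimension at most $b$, then $\dim Y\le a+b$. Consequently, $Y$ embeds homeomorphically in $\mathbb R^{2(a+b)+1}$.

**(F4) Sparse satisfiability** [14], [15]. ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be decided in time $O(2^{c\nu})$. The problem 1-in-3-SAT asks for an assignment making exactly one of the three literals in each clause true. By sparsification and the linear-size reduction from 3-SAT, ETH implies the same assertion for 1-in-3-SAT with at most $\nu$ variables and $\nu$ clauses.

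## III. PROBLEM FORMULATION

We study the problem posed in [1] at one sampling instant. Absorbing the parametrized policy into the dynamics gives

$$x_{k+1}=f(x_k,\theta_k)+\eta_k,\qquad x_k\in\mathbb R^n,\quad \theta_k\in\Theta:=[-1,1]^d. \tag{1}$$

The initial state $x_0$ is known and $\theta_0,\dots,\theta_{N-1}$ are deterministic. The $\eta_k$ are independent with density $p_\eta$, a finite Gaussian mixture with a common positive definite diagonal covariance. Let $P_k$ be the law of $x_k$. For $1\le k<N$, set

$$J_k=\mathbb E[\ell(x_k,\theta_k)],\qquad v_k=\mathbb P(h(x_k,\theta_k)>0).$$

Define $J_N,v_N$ likewise from terminal functions $\ell_N(x),h_N(x)$, and let $J=\sum_{k=1}^NJ_k$.

**Assumption 1.** There are $L\in(0,1)$ and $K\ge1$ such that $\|x_0\|\le K$, each $f(\cdot,\theta)$ is $K$-Lipschitz, and

$$\|f(x,\theta)\|\le L\|x\|+K,\qquad \|f(x,\theta)-f(x,\theta')\|\le K(1+\|x\|)\|\theta-\theta'\|.$$

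The costs are polynomials of degree at most two in $x$. The constraint functions are affine in $x$, with gradients of unit norm. All their coefficients are bounded by $K$ and are $K$-Lipschitz in $\theta$.

We call the growth bound on $f$ *dissipativity*. It holds for contractions and also allows several equilibria. Throughout, $C$ and $c$ are positive constants that may change from line to line and depend only on $n,d,L,K,p_\eta$.

**Problem 1 (Global SNMPC to accuracy $\delta$).** Let $N$, risk levels $\epsilon_1,\dots,\epsilon_N$ and $\delta\in(0,1/2)$ be given. Suppose some sequence satisfies $v_k\le\epsilon_k-\delta$ for all $k$, and let $J^\delta$ be the infimum of $J$ over such sequences. Find a sequence with

$$v_k\le\epsilon_k\quad(1\le k\le N),\qquad J\le J^\delta+N\delta.$$

An algorithm may request the problem data, including function values at rational arguments, to any finite precision.

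**Remark 1.** Theorem 1 of [1] is stated relative to the untightened optimum, but its proof needs the comparison sequence to be feasible for the tightened program. We therefore compare with $J^\delta$. Our hardness result applies equally to the stronger requirement.

**Problem 2 (Deterministic reformulation).** Find sets $Z_k\subseteq\mathbb R^q$, a point $z_0\in Z_0$ and continuous maps $\psi_k:Z_k\times\Theta\to Z_{k+1}$ with the following property. Along $z_{k+1}=\psi_k(z_k,\theta_k)$, suitable functions of $(k,z_k,\theta_k)$, or of $z_N$ at the last stage, approximate $J_k$ and $v_k$ within $\delta$ for every parameter sequence.

We call a solution a *$\delta$-reformulation of order $q$*. This is the form of the program in [1], where $z_k$ lists mixture weights and means, except that any representation is allowed and continuity is required. Without a regularity requirement, one real number could store the entire input history.

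## IV. UNCERTAINTY PROPAGATION OVER SEVERAL STEPS

### A. Smoothing and contraction

Let $q_\xi=p_\eta(\cdot-\xi)$ and $T_\theta\mu=\int q_{f(x,\theta)}\,\mu(dx)$, so that $P_{k+1}=T_{\theta_k}P_k$.

**Proposition 1 (One step).** There are constants $0<\kappa_1<\kappa_2$, $\varsigma>0$, $\gamma<1$ and $C_0$ such that, with

$$V(x)=e^{\kappa_1\|x\|^2},\qquad \|\mu\|_V=\int(1+\varsigma V)\,d|\mu|,\qquad H=L^2(e^{2\kappa_2\|x\|^2}dx),$$

the following hold for all $\theta,\theta'\in\Theta$.

(i) We have $\|p\|_V\le C\|p\|_H$, $\|T_\theta\mu\|_H\le C\|\mu\|_V$, and $\|(T_\theta-T_{\theta'})\mu\|_H\le C\|\theta-\theta'\|\|\mu\|_V$.

(ii) The set $\mathcal B$ of probability measures with $\int V\,dP\le C_0$ contains $P_0$ and is invariant under $T_\theta$. For probability measures, $\|T_\theta P-T_\theta Q\|_V\le\gamma\|P-Q\|_V$.

(iii) The operator $T_\theta$ is compact on $H$, and $s_j(T_\theta)\le C\exp(-cj^{1/n})$.

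*Proof.* Choose $t>0$ with $(1+t)^2L^2<1$. Choose $\kappa_2>0$ so small that $p_\eta$ and $\nabla p_\eta$ remain square integrable after multiplication by $e^{\kappa_2(1+1/t)\|\cdot\|^2}$. Put $\kappa_0=(1+t)^2L^2\kappa_2$ and fix $\kappa_1\in(\kappa_0,\kappa_2)$. Two uses of $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$ give

$$\|q_\xi\|_H+\|\nabla_\xi q_\xi\|_H\le Ce^{\kappa_2(1+t)\|\xi\|^2}\le Ce^{\kappa_0\|x\|^2}\quad\text{if }\|\xi\|\le L\|x\|+K. \tag{2}$$

The first bound in (i) is Cauchy–Schwarz. The other two follow by integrating (2), since $(1+\|x\|)e^{\kappa_0\|x\|^2}\le CV(x)$.

Cauchy–Schwarz and (2) also give

$$\int Vq_{f(x,\theta)}\le Ce^{\kappa_0\|x\|^2}\le V(x)/2+C.$$

This proves the assertions about $\mathcal B$ for large $C_0$. On a sublevel set of $V$, the map $f$ is uniformly bounded, so all $q_{f(x,\theta)}$ have a common positive lower bound on the unit ball. Thus (F1) gives (ii), with constants independent of $\theta$.

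For (iii), note that $q_\xi(y)$ is entire in $\xi$. An imaginary shift $\upsilon$ multiplies the modulus of each Gaussian component by at most $e^{C\|\upsilon\|^2}$. Hence $\|q_\xi\|_H\le Ce^{C\|\xi\|^2}$ for complex $\xi$. By Cauchy's formula on $|z|=2$, the $j$-th Taylor coefficient of $z\mapsto q_{z\xi}$ has norm at most $C2^{-j}e^{C\|\xi\|^2}$. The coefficients with $j<D$ lie in $E_D=\operatorname{span}\{\partial^\alpha p_\eta:|\alpha|<D\}$, which has dimension at most $D^n$. Together with (2), this yields

$$\operatorname{dist}_H(q_{f(x,\theta)},E_D)\le C\min\{2^{-D}e^{C\|x\|^2},e^{\kappa_0\|x\|^2}\}\le Ce^{-cD}V(x).$$

For the last inequality, use the first term when $\|x\|^2$ is below a small multiple of $D$, and the second otherwise. Integration gives $\operatorname{dist}_H(T_\theta p,E_D)\le Ce^{-cD}\|p\|_H$. Therefore $s_{D^n+1}(T_\theta)\le Ce^{-cD}$, which proves (iii). ∎

Let $\mathcal K=\{P\in\mathcal B\cap H:\|P\|_H\le C_1\}$, with $C_1$ large enough that $T_\theta\mathcal B\subseteq\mathcal K$. This set is closed and convex in $H$, and it contains every $P_k$ with $k\ge1$.

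### B. Loss of rank along a block of inputs

For a block $\vartheta=(\theta_1,\dots,\theta_r)$, write $T_\vartheta=T_{\theta_r}\cdots T_{\theta_1}$. The next argument uses volume contraction, as in estimates of attractor dimension [16].

**Proposition 2 (Rank and entropy).** Let $\rho\in(0,1/2)$. There is an integer $r\le C\log^\zeta(1/\rho)$ such that $s_r(T_\vartheta)\le\rho$ for all $\vartheta\in\Theta^r$. Moreover, a family of laws reachable from $x_0$ whose pairwise $\|\cdot\|_V$-distances exceed $\rho$ has at most $\exp(C\log^{1+\zeta}(1/\rho))$ members.

*Proof.* By (F2) and Proposition 1(iii),

$$s_r(T_\vartheta)\le\Big(\prod_{j\le r}s_j(T_\vartheta)\Big)^{1/r}\le\prod_{j\le r}Ce^{-cj^{1/n}}\le C^r\exp(-cr^{1+1/n}/2).$$

Since $1+1/n=1/\zeta$, the first claim follows.

Take a $\rho$-net of $\Theta$ with at most $(C/\rho)^d$ points. Replacing the last $\min(k,r)$ inputs by net points moves $P_k$ by at most $C\rho$, by Proposition 1(i) and (ii). For $k\le r$, this leaves at most $(r+1)(C/\rho)^{rd}$ laws.

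For $k>r$, the new law lies in one of at most $(C/\rho)^{rd}$ sets $T_\vartheta\mathcal K$. Each of these is contained in $\mathcal K$ and lies within $C_1\rho$ of a subspace of dimension less than $r$. It is therefore covered by $(C/\rho)^r$ balls of radius $C\rho$.

Thus $(r+2)(C/\rho)^{r(d+1)}$ balls of $\|\cdot\|_V$-radius $C\rho$ cover all reachable laws. Replacing $\rho$ by a small multiple of itself proves the second claim. ∎

### C. Evaluation by Gaussian mixtures

**Proposition 3 (Stability and evaluation).** For $k\ge1$, changing the pair $(P_k,\theta_k)$ to another reachable pair $(P'_k,\theta'_k)$ changes $J_k$ and $v_k$ by at most

$$C\big(\|P_k-P'_k\|_V+\|\theta_k-\theta'_k\|^{1/2}\big). \tag{3}$$

Along given input sequences, $J_k$, $v_k$ and $\|P_k-P_k'\|_V$ can be computed within $\rho\in(0,1/2)$ using $\rho^{-C}$ operations per step.

*Proof.* The dependence on the law follows from $1+|\ell|\le CV$. The cost is Lipschitz in $\theta$ because second moments are bounded on $\mathcal B$. Put $t=\|\theta_k-\theta'_k\|$. The two violation events can differ only if $1+\|x_k\|>t^{-1/2}$ or $|h(x_k,\theta_k)|\le C\sqrt t$. The first event has probability at most $C\sqrt t$ by Markov's inequality. So does the second, because the last noise term gives $h(x_k,\theta_k)$ a bounded density. This proves (3).

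For evaluation, we use the mixture recursion of [1], [3] on a fixed grid. Let $\Delta$ be the push-forward that clips each coordinate to an interval of radius $C\sqrt{\log(1/\rho)}$ and then rounds it toward zero to $\rho\mathbb Z$. Set $\hat P_0=P_0$ and $\hat P_{k+1}=T_{\theta_k}\Delta\hat P_k$. For $k\ge1$ these are mixtures with at most $\rho^{-C}$ components, whose weights are computed from Gaussian probabilities of boxes.

The rounding map does not increase $\|x\|$. Use the gradient bound in (2) inside the clipping box, and $e^{\kappa_0\|x\|^2}\le\rho V(x)$ outside it. This gives $\|T_\theta\Delta P-T_\theta P\|_V\le C\rho\|P\|_V$. Contraction then yields $\|\hat P_k-P_k\|_V\le C\rho$ for all $k$.

Since $V\le\rho^{-C}$ on the box, keeping $O(\log(1/\rho))$ bits, with weights summing to one, adds only $C\rho$ per step. Costs and half-space probabilities of mixtures have closed forms. Their $\|\cdot\|_V$-distances are computed by Riemann sums with $\rho^{-C}$ nodes, since the densities have bounded gradients and the bound in $H$ controls the tails. Rescaling $\rho$ finishes the proof. ∎

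## V. GLOBAL SOLUTION AND LOW-ORDER REFORMULATION

### A. A global algorithm

We combine Proposition 2 with dynamic programming over trimmed lists, a device familiar from knapsack approximation [17].

**Theorem 1 (Correctness and complexity).** Under Assumption 1, Problem 1 can be solved with $N\exp(C\log^{1+\zeta}(1/\delta))$ operations on numbers of $O(\log(N/\delta))$ bits.

*Proof.* Let $\rho$ be a sufficiently small constant multiple of $\delta$, and fix a $\rho^2$-net of $\Theta$. All estimates below have accuracy $\rho$ and come from Proposition 3. We maintain a list $\mathcal L_k$ of prefixes $(\theta_0,\dots,\theta_{k-1})$ with their mixtures and estimated accumulated costs. Starting from the empty prefix, form $\mathcal L_{k+1}$ as follows.

1. Extend each prefix in $\mathcal L_k$ by each net point $\theta_k$.
2. If $k\ge1$, add the estimate of $J_k$, and discard the extension if the estimate of $v_k$ exceeds $\epsilon_k-\delta/2$.
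3. Scan the remaining extensions by increasing cost. Keep one if the estimated distance from its law $P_{k+1}$ to every law already kept exceeds $2\rho$.

Finally, apply step 2 to $\mathcal L_N$ with the terminal functions, and return the cheapest survivor.

The retained laws are more than $\rho$ apart. Proposition 2 therefore bounds the list sizes and gives the operation count. The returned sequence is safe because $\rho\le\delta/2$.

Now fix a sequence $\theta^\circ$ with $v_k^\circ\le\epsilon_k-\delta$ for all $k$. We claim that $\mathcal L_k$ contains a prefix with $\|P_k-P_k^\circ\|_V\le C_2\rho$ and estimated cost at most $\sum_{1\le i<k}J_i^\circ+C_3k\rho$. This is clear for $k=0$.

Extend such a prefix by a net point nearest to $\theta_k^\circ$. By (3), the estimated stage cost and violation probability differ from those of $\theta^\circ$ by at most $C_3\rho$, where $C_3=C(C_2+1)$. The extension passes step 2 if $C_3\rho\le\delta/2$. Step 3 retains an extension of no greater cost whose law is within $3\rho$ of this one. Its distance from $P_{k+1}^\circ$ is at most $(\gamma C_2+C+3)\rho$. Taking $C_2=(C+3)/(1-\gamma)$ proves the claim.

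The terminal step is handled in the same way. The output thus has true cost at most $J(\theta^\circ)+CN\rho\le J(\theta^\circ)+N\delta$. Take the infimum over $\theta^\circ$. ∎

### B. A reformulation of sublogarithmic order

In [8], blocks of transitions are made long enough to be replaced by operators of rank one. We use much shorter blocks and retain a higher rank.

**Theorem 2 (Attainable order).** Under Assumption 1, for every $N$ and $\delta\in(0,1/2)$ there is a $\delta$-reformulation of order at most $C\log^\zeta(1/\delta)$.

*Proof.* Let $\rho$ be a small constant multiple of $\delta$, and take $r$ from Proposition 2. Define the continuous function $\phi(t)=\max(0,1-\rho/\sqrt t)$, with $\phi(0)=0$, and set

$$S_\vartheta=T_\vartheta\,\phi(T_\vartheta^*T_\vartheta),\qquad\vartheta\in\Theta^r.$$

This replaces each singular value $s$ by $\max(0,s-\rho)$. Hence $S_\vartheta$ has rank less than $r$, and $\|S_\vartheta-T_\vartheta\|\le\rho$. By Proposition 1(i) and the continuous functional calculus, $\vartheta\mapsto S_\vartheta$ is continuous in operator norm.

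Consider

$$Y=\{(\vartheta,S_\vartheta p):\vartheta\in\Theta^r,\ \|p\|_H\le C_1\}.$$

This set is compact, since the ball is weakly compact and the operators $S_\vartheta$ have finite rank and depend continuously on $\vartheta$. Its fibers over $\Theta^r$ have dimension less than $r$. By (F3), there is an embedding $\iota:Y\to\mathbb R^{2r(d+1)+1}$.

Let $\Pi$ be the metric projection of $H$ onto $\mathcal K$, which is nonexpansive. Split $\theta_1,\theta_2,\dots$ into consecutive blocks $\vartheta_1,\vartheta_2,\dots$ of length $r$, and define

$$Q_0=P_1,\qquad y_i=(\vartheta_i,S_{\vartheta_i}Q_{i-1})\in Y,\qquad Q_i=\Pi S_{\vartheta_i}Q_{i-1}.$$

For $k\le r$, let $z_k$ store all past inputs. For $k=1+ir+j$ with $i\ge1$ and $0\le j<r$, let it store $\iota(y_i)$ and the last $j$ inputs. Pad with zeros as needed. The order is at most $2r(d+1)+1+rd$. All updates are continuous, because $Q_0$ is continuous in $\theta_0$ and $Q_i$ is continuous in $\iota(y_i)$.

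Since $T_{\vartheta_i}Q_{i-1}\in\mathcal K$, we have $\|Q_i-T_{\vartheta_i}Q_{i-1}\|_H\le C_1\rho$. Contraction gives $\|Q_i-P_{1+ir}\|_V\le C\rho$ for all $i$. Applying the $j$ stored inputs to $Q_i$ recovers $P_k$ within $C\rho$, and for $k\le r$ the law is recovered exactly. Evaluating the cost and constraint on the recovered law gives errors at most $\delta$. ∎

## VI. MATCHING LOWER BOUNDS

### A. Perturbations of a stable linear system

Let $2=p_1<\dots<p_n$ be the first $n$ primes, and let $\mathbf e_1$ be the first coordinate vector. Throughout this section,

$$A=\operatorname{diag}(1/p_1,\dots,1/p_n),\quad \eta_k\sim\mathcal N(0,I-A^2),\quad x_0=0,\quad \mathbf a=n^{-1/2}(1,\dots,1)^T.$$

We take $d=1$. The results extend to larger $d$ by adding unused inputs. For $l\ge1$, define

$$\sigma_l^2=1-\mathbf a^TA^{2l}\mathbf a\in[3/4,1],\qquad w_l=\frac{2^{1-l}}{\sqrt n},\qquad G_l(x)=\frac1{\sigma_l}\varphi\Big(\frac{\mathbf a^TA^lx-4}{\sigma_l}\Big).$$

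Then $0<G_l\le1/2$ and $\|\nabla G_l\|\le1/4$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\mathcal N(0,I))$.

**Proposition 4 (Response of the violation probability).** Let $x_{i+1}=Ax_i+g_i(x_i)\mathbf e_1+\eta_i$, with measurable $g_i$ and $|g_i|\le\tau\le1$. Let $\bar x_i$ be the trajectory with all $g_i=0$. For $k\ge1$ and $y\in\mathbb R$,

$$\big|\mathbb P(\mathbf a^Tx_k>y)-\Phi(-y/\sigma_k)\big|+\big|\mathbb E\|x_k\|^2-\mathbb E\|\bar x_k\|^2\big|\le C\tau, \tag{4}$$

$$\Big|\mathbb P(\mathbf a^Tx_k>4)-\Phi(-4)-\sum_{i=0}^{k-1}w_{k-i}\langle g_i,G_{k-i}\rangle\Big|\le Ck(2^{-k}+\tau^2). \tag{5}$$

*Proof.* With common noise, $\|x_k-\bar x_k\|\le2\tau$. Since $\bar x_k\sim\mathcal N(0,I-A^{2k})$, this gives (4).

Put $F_l(x)=\Phi((\mathbf a^TA^lx-4)/\sigma_l)$ for $l\ge1$, and let $F_0$ be the indicator of $\{\mathbf a^Tx>4\}$. For $l=k-i$, Gaussian integration and Taylor's formula give

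$$\mathbb E[F_{l-1}(x_{i+1})\mid x_i]=\Phi\Big(\frac{\mathbf a^TA^lx_i+w_lg_i(x_i)-4}{\sigma_l}\Big)=F_l(x_i)+w_l(g_iG_l)(x_i)+O(w_l^2\tau^2).$$

Taking expectations and summing over $i$,

$$\mathbb P(\mathbf a^Tx_k>4)=F_k(0)+\sum_{i<k}w_{k-i}\,\mathbb E[(g_iG_{k-i})(x_i)]+O(\tau^2).$$

Each perturbed transition differs from the linear one by at most $C\tau$ in total variation. The law of $\bar x_i$ is within $C2^{-i}$ of $\mathcal N(0,I)$ in the same distance. Replacing the $i$-th expectation by $\langle g_i,G_{k-i}\rangle$ therefore costs at most $C\tau(2^{-i}+i\tau)$. Sum these errors with weights $w_{k-i}$, and use $F_k(0)=\Phi(-4)+O(4^{-k})$, to obtain (5). ∎

**Proposition 5 (Conditioning of the response).** The number $\langle G_k,G_l\rangle$ depends only on $k+l$; call it $m_{k+l}$. For $R\ge1$ and $0\le s\le R$, the Hankel matrix $\Gamma_{s,R}=[m_{s+k+l}]_{k,l=1}^R$ satisfies

$$\lambda_{\min}(\Gamma_{s,R})\ge\exp(-CR^{1+1/n}). \tag{6}$$

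*Proof.* Let $X\sim\mathcal N(0,I)$ and $\xi,\xi'\sim\mathcal N(0,1)$ be independent. Then $\langle G_k,G_l\rangle$ is the density at $(4,4)$ of the pair $(\mathbf a^TA^kX+\sigma_k\xi,\ \mathbf a^TA^lX+\sigma_l\xi')$. This Gaussian pair has unit variances and correlation $n^{-1}\sum_ip_i^{-k-l}$. Mehler's formula and the multinomial theorem give

$$m_k=\sum_{\alpha\in\mathbb N_0^n}\omega_\alpha\lambda_\alpha^k,\qquad \lambda_\alpha=\prod_ip_i^{-\alpha_i},\qquad \omega_\alpha=\frac{\varphi(4)^2\,\mathrm{He}_{|\alpha|}(4)^2}{n^{|\alpha|}\alpha!}\ge0,$$

where $\mathrm{He}_j$ is the monic Hermite polynomial for $\varphi$. For even $j$, this polynomial has integer coefficients and odd constant term. Hence $|\mathrm{He}_j(4)|\ge1$.

Choose $R$ multi-indices with even entries and $|\alpha|\le t:=2nR^{1/n}$. For these, $\omega_\alpha\ge\varphi(4)^2(nt)^{-t}$. By unique factorization, the numbers $1/\lambda_\alpha$ are distinct integers no larger than $Z:=p_n^t$. The chosen nodes $\lambda_\alpha$ thus lie in $[1/Z,1]$ and are at least $Z^{-2}$ apart.

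For a unit vector $u\in\mathbb R^R$, let $Q_u(\lambda)=\sum_ku_k\lambda^{k-1}$. The absolute values of the coefficients of each Lagrange basis polynomial for these nodes sum to at most $(2Z^2)^R$. Some chosen node therefore has $|Q_u(\lambda_\alpha)|\ge R^{-1}(2Z^2)^{-R}$. It follows that

$$u^T\Gamma_{s,R}u=\sum_\alpha\omega_\alpha\lambda_\alpha^{s+2}Q_u(\lambda_\alpha)^2\ge\varphi(4)^2(nt)^{-t}Z^{-R-2}R^{-2}(2Z^2)^{-2R},$$

which implies (6). ∎

### B. The order cannot be reduced

Hankel singular values bound the error of linear model reduction from below [18]. To cover nonlinear reformulations, we add the antipodal argument used for nonlinear widths [19].

**Theorem 3 (Necessary order).** Let

$$f(x,\theta)=Ax+\theta G_1(x)\mathbf e_1,\qquad h(x,\theta)=h_N(x)=\mathbf a^Tx-4.$$

For all sufficiently small $\delta$ and all $N\ge3\lceil\log_2(1/\delta)\rceil$, every $\delta$-reformulation has order at least $c\log^\zeta(1/\delta)$, whatever the costs.

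This system is analytic, is a $3/4$-contraction in $x$, and does not depend on $\delta$. For $n=1$, it is

$$x_{k+1}=x_k/2+\sqrt{2/(3\pi)}\,\theta_k\,e^{-(x_k-8)^2/6}+\eta_k.$$

*Proof.* Let $q$ be the order, $R=q+1$ and $B=\lceil\log_2(1/\delta)\rceil$. We may assume $R\le B$. For a unit vector $u\in\mathbb R^R$, apply $\theta_{B+R-l}=\sqrt\delta\,u_l$ for $l=1,\dots,R$, and zero inputs at all other times.

The map $u\mapsto z_{B+R}$ is continuous from the sphere $S^q$ to $\mathbb R^q$. By the Borsuk–Ulam theorem, some pair $u,-u$ gives the same state. The two runs then have the same later outputs, so

$$|v_{B+R+j}(u)-v_{B+R+j}(-u)|\le2\delta,\qquad j=1,\dots,R.$$

Let $D=\operatorname{diag}(2^{-1},\dots,2^{-R})$. By (5) with $\tau=\sqrt\delta$, the difference inside the absolute value equals $4\sqrt{\delta/n}\,(D\Gamma_{1,R}Du)_j+O(B\delta)$. Using (6),

$$4^{-R}\exp(-CR^{1+1/n})\le\|D\Gamma_{1,R}Du\|\le CB^{3/2}\sqrt\delta.$$

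Thus $R^{1+1/n}\ge c\log(1/\delta)$ for small $\delta$, which proves the claim. ∎

### C. The running time cannot be reduced

The reduction writes an assignment into the state distribution, one group of variables per step. Later chance constraints then test the clauses, one group per step.

**Theorem 4 (Hardness).** Assume ETH and fix $n\ge1$. There is $c>0$ such that no algorithm solves Problem 1 under Assumption 1, with $L=1/2$, $K=4$ and the noise of this section, in time

$$\operatorname{poly}(N)\exp\big(c\log^{1+\zeta}(1/\delta)\big).$$

This holds already for instances with $N=O(\log(1/\delta))$, risk levels in $[10^{-5},10^{-3}]$, and

$$f(x,\theta)=Ax+g(x,\theta)\mathbf e_1,\qquad \ell=\|x\|^2+\theta^2,\qquad \ell_N=\|x\|^2,$$

$$h=\mathbf a^Tx-3-\theta,\qquad h_N=\mathbf a^Tx-4.$$

Here $g$ is smooth, has arbitrarily small $C^1$ norm, and can be evaluated in time polynomial in $\log(1/\delta)$ and the number of bits requested.

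*Proof.* Take a 1-in-3-SAT formula with at most $\nu$ variables and $\nu$ clauses, where $\nu$ is large. All $o(\cdot)$ terms refer to $\nu\to\infty$. Set

$$b=\lceil\nu^{1/(1+\zeta)}\rceil,\qquad r=\lceil b^\zeta\rceil,\qquad R=2r.$$

Then $rb\ge\nu$ and $R^{1+1/n}\le Cb$.

*Step 1: Integer inequalities.* After adding unused variables, split the variables into $r$ groups of size $b$. Split the clauses into $r$ groups of size at most $b$. Index the assignments of a variable group by $s\in\{0,\dots,2^b-1\}$.

For $i,j\le r$, let $U_j(i,s)$ have one base-4 digit for each clause of group $j$. That digit counts the literals of the clause that belong to variable group $i$ and are true under $s$. Let $U_j^*$ have all these digits equal to one. Also put

$$U_{r+j}(i,s)=4^b-U_j(i,s),\qquad U_{r+j}^*=r4^b-U_j^*.$$

All $U_j(i,s)$ lie in $[0,4^b]$. Each clause has three literals, so the sums $\sum_iU_j(i,s_i)$ with $j\le r$ involve no carries. Hence $(s_1,\dots,s_r)$ satisfies the formula if and only if

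$$\sum_{i=1}^rU_j(i,s_i)\ge U_j^*,\qquad j=1,\dots,R. \tag{7}$$

*Step 2: Prescribed responses.* For each $(i,s)$, define $g_{i,s}=\sum_{l=1}^Rc_l(i,s)G_l$ by the equations

$$w_{r-i+j}\langle g_{i,s},G_{r-i+j}\rangle=U_j(i,s),\qquad j=1,\dots,R. \tag{8}$$

After division by the factors $w_{r-i+j}$, this is a linear system with matrix $\Gamma_{r-i,R}$. By (6), there is an integer constant $C_4\ge3$ such that $\sum_l|c_l(i,s)|\le\Lambda:=2^{C_4b}$. Set

$$\delta=\Lambda^{-3}/4,\qquad\tau=\Lambda^{-2},\qquad B=4C_4b,\qquad N=B+r+R.$$

Both $N$ and $\log(1/\delta)$ are of order $b$. For $B\le k\le N$, the error in (5) is $O(N\Lambda^{-4})=o(\delta)$. The term $i=0$ in that sum is also $o(\delta)$.

*Step 3: The instance.* Define nominal inputs

$$\bar\theta_k=\tfrac14\quad(1\le k\le B),\qquad \bar\theta_{B+i}=\tfrac12+\tfrac{i}{4r}\quad(1\le i\le r),\qquad \bar\theta_k=1\quad(k>B+r).$$

Encode $(i,s)$ by the input $\theta_{i,s}=\bar\theta_{B+i}+s4^{-b}$, which is within $2^{-b}$ of $\bar\theta_{B+i}$. Let $\chi(t)=\exp(1-1/(1-4t^2))$ for $|t|<1/2$, and $\chi(t)=0$ otherwise. Put

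$$g(x,\theta)=-4\delta\sum_{i,s}\chi\big(4^b(\theta-\theta_{i,s})\big)\,g_{i,s}(x).$$

At most one summand is nonzero for each $\theta$. Therefore $|g|\le\tau$, $\|\nabla_xg\|\le\tau$ and $|\partial_\theta g|\le C4^b\tau=o(1)$, so Assumption 1 holds. To evaluate $g$, one finds the active pair $(i,s)$ and solves (8). By (6), this takes polynomial time.

Choose the risk levels

$$\epsilon_k=\Phi\big(-(3+\bar\theta_k)/\sigma_k\big)+2^{-b}\quad(1\le k\le B+r),$$

$$\epsilon_{B+r+j}=\Phi(-4)-4\delta\big(U_j^*-\tfrac12\big)\quad(1\le j\le R).$$

For large $\nu$, these lie in $[10^{-5},10^{-3}]$.

Call an input sequence *aligned* if $|\theta_k-\bar\theta_k|\le1/(16r)$ for $1\le k<N$. For such a sequence,

$$g(\cdot,\theta_{B+i})=-4\delta\chi_i\,g_{i,s_i},\qquad\chi_i\in[0,1],$$

where $s_i$ indexes a code point $\theta_{i,s_i}$ nearest to $\theta_{B+i}$. At all other times $k\ge1$, we have $g(\cdot,\theta_k)=0$. Equations (5) and (8) give

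$$\mathbb P(\mathbf a^Tx_{B+r+j}>4)=\Phi(-4)-4\delta\sum_{i=1}^r\chi_iU_j(i,s_i)+o(\delta). \tag{9}$$

*Step 4: A satisfying assignment gives a tightened-feasible sequence.* Suppose (7) holds. Use $\theta_0=0$, $\theta_{B+i}=\theta_{i,s_i}$, and nominal inputs at the other times. For $k\le B+r$, (4) gives $v_k\le\epsilon_k-2^{-b}+C\tau\le\epsilon_k-\delta$. For later $k$, (9) with $\chi_i=1$ gives $v_k\le\epsilon_k-2\delta+o(\delta)\le\epsilon_k-\delta$. The hypothesis of Problem 1 therefore holds, and (4) shows that

$$J^\delta\le\sum_{k=1}^N\mathbb E\|\bar x_k\|^2+\sum_{k=1}^{N-1}\bar\theta_k^2+CN2^{-b}. \tag{10}$$

*Step 5: Every solution reveals a satisfying assignment.* Suppose the formula is satisfiable, and let $\theta$ be any solution of Problem 1. For every $1\le k<N$,

$$\Phi\big(-(3+\theta_k)/\sigma_k\big)-C\tau\le v_k\le\epsilon_k\le\Phi\big(-(3+\bar\theta_k)/\sigma_k\big)+C2^{-b}.$$

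The function $t\mapsto\Phi(-(3+t)/\sigma_k)$ has derivative at most $-c$ on $[-1,1]$. Thus $\theta_k\ge\bar\theta_k-C2^{-b}$.

By (4), (10) and $J\le J^\delta+N\delta$, we also have $\sum_{k=1}^{N-1}(\theta_k^2-\bar\theta_k^2)\le CN2^{-b}$. Every summand is at least $-C2^{-b}$, so every summand is at most $CN2^{-b}$. Since $\bar\theta_k\ge1/4$, it follows that

$$|\theta_k-\bar\theta_k|\le CN2^{-b}=o(1/r).$$

The sequence is therefore aligned.

Inputs cannot exceed one, so $\mathbb P(\mathbf a^Tx_k>4)\le v_k\le\epsilon_k$. Using (9) and $U_j(i,s)\ge0$, we obtain

$$\sum_iU_j(i,s_i)\ge\sum_i\chi_iU_j(i,s_i)\ge U_j^*-\tfrac12-o(1).$$

Integrality now gives (7).

*Step 6: Conclusion.* Run the supposed algorithm on this instance for its allotted time. Decode $s_1,\dots,s_r$ from its output, and accept only if they satisfy the formula. By Steps 4 and 5, this decides satisfiability. Answering the algorithm's requests for data causes only polynomial overhead, and $\log^{1+\zeta}(1/\delta)\le C\nu$. For sufficiently small $c$, this contradicts (F4). ∎

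## VII. CONCLUSION AND FUTURE WORK

For dissipative quadratic-affine SNMPC with fixed dimensions and noise, the optimal worst-case order of a continuous deterministic reformulation grows as $\log^{n/(n+1)}(1/\delta)$. Under ETH, the logarithm of the optimal worst-case running time per stage grows as $\log^{(2n+1)/(n+1)}(1/\delta)$. On this class, the number of variables in the program of [1] can thus be reduced from a power of $1/\delta$ to less than $\log(1/\delta)$. Unless ETH fails, no choice of representation or solver delivers its global guarantee in polynomial time.

These results concern the open-loop problem as $\delta\to0$, and their constants may be large for small noise or large $n$. Theorem 2 does not assert that its maps are cheap to evaluate, and Theorem 4 does not preclude good performance of local solvers on particular systems. It remains to determine the dependence on the noise level, and whether the same hardness holds when the plant is fixed and only the costs and risk levels vary.
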